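\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abst}{\varnothing}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nw}{n_{\mathrm{weak}}}
\newcommand{\nt}{n_{\mathrm{train}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\title{Optimal Training Set Weighting for Weak Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
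\maketitle

\begin{abstract}
The known generalization bound for weak supervision with two conditionally independent views depends on the coverage and precision of one fixed label model. We replace this factor by the quality of the label model that \emph{any} semi-supervised algorithm could train from noisy human annotations, although our learner never sees an annotation. The weak rules are needed only to name the two classes, at a cost that depends on neither the VC dimension nor the target error. We also prove the converse: every weakly supervised learner can be turned into a semi-supervised algorithm of matching quality. For small target error, the two reductions determine the minimax sample complexity up to universal constants, for every family of weak sources with informative rules and every end model class of VC dimension at least four.
\end{abstract}

\section{Introduction}
In weak supervision, heuristic rules label part of an unlabeled sample, and a classifier is fit to the result. Lang, Vijayaraghavan, and Sontag \cite{lang22} showed that discarding some of these pseudolabels often improves the classifier. They explained this in a model where the rules read one view of an example, such as a radiology report, and the classifier reads another, such as the X-ray. If the views are independent given the true label, their Theorem~1 bounds the excess balanced error from $n$ examples by
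\begin{equation}\label{eq:old}
\widetilde{O}\left(\sqrt{\frac{d+\log(1/\delta)}{n\,v_0}}\right),\qquad v_0=(1-\alpha-\gamma)^2\min_{y\in\{0,1\}}\P[\hat Y=y].
\end{equation}
Here $d$ is the VC dimension of the classifier class, and $\alpha,\gamma$ are the error rates of the pseudolabel $\hat Y$.

The factor $v_0$ trades coverage against precision, and a good subset increases it. But $\alpha$ and $\gamma$ involve the true labels, so \eqref{eq:old} does not say how to find that subset. In \cite{lang22} its size is tuned on ground-truth data, and automatic selection is left open. The bound also does not say how far selection can go. One could reweight examples, or learn new rules for the examples on which $\hat Y$ abstains.

We answer both questions under the same assumption. Suppose some classifier in the class has balanced error at most $(1-\theta)/2$. Take any algorithm that would train a label model of quality $v$ if a $\theta^2$ fraction of its examples carried noisy human annotations. With a constant factor more examples and no annotations, we replace $v_0$ by $v$ in \eqref{eq:old}, once $n$ passes an explicit threshold (Theorem~\ref{thm:main}). The ratio $v/v_0$ can be arbitrarily large. Conversely, any learner with excess error $\epsilon$ yields such an algorithm with $v$ of order $d/(n\epsilon^2)$ (Theorem~\ref{thm:converse}). So the sample complexity of weak supervision is determined by a one-view learning problem, in which the classifier class appears only through the number $d$.

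\section{Background}\label{sec:background}
An example has a \emph{weak view} $Z$, an \emph{end model view} $X$, and a hidden label $Y\in\{0,1\}$. We call the law of $(Z,Y)$ the \emph{source}. Write $\pi=\P[Y=1]\in(0,1)$, $\eta(z)=\P[Y=1\mid Z=z]$, and $u=\eta-\pi$. Let $P_y$ be the law of $X$ given $Y=y$, and let $P$ be the marginal law of $X$. A \emph{learner} receives $n$ i.i.d.\ pairs $(Z_i,X_i)$ and outputs a classifier of $X$, the \emph{end model}.

The \emph{edge} of a function $h$ of $X$ is $J(h)=P_1h-P_0h$, where $P_yh$ denotes expectation. A $\{0,1\}$-valued classifier $f$ has balanced error $(1-J(f))/2$. For a class $\cF$ of VC dimension $d\ge1$, define the excess balanced error and the largest edge by
\[
\cE(f)=\tfrac12\Big(\sup_{f'\in\cF}J(f')-J(f)\Big),\qquad J_\cF=\sup_{f\in\cF}|J(f)|.
\]
Every $f\in\cF$ has $\cE(f)\le J_\cF$.

A \emph{label model} $\hat Y$ maps $Z$ to $\{0,1,\abst\}$, where $\abst$ means abstention. Its error rates are $\alpha=\P[Y=0\mid\hat Y=1]$ and $\gamma=\P[Y=1\mid\hat Y=0]$. We write $v(\hat Y)$ for the factor in \eqref{eq:old}. Subset selection based on $Z$ replaces $\hat Y$ by a label model that abstains more often.

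Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. Norms and inner products of functions of $Z$ are in $L^2$ of the law of $Z$. Spaces are standard Borel, algorithms are measurable and may be randomized, and VC classes satisfy the usual measurability conditions.

\paragraph{Related Work.}
The bound \eqref{eq:old} rests on the invariance of balanced error minimization under class-conditional noise \cite{scott13,menon15}. Scott and Zhang \cite{scott20} give Rademacher bounds for this problem. They also combine several noisy samples, with weights that optimize their bound when the noise rates are known. Removing the logarithms from \eqref{eq:old} and weighting by known precisions are thus not new. Wu et al.\ \cite{wu23} estimate the unknown class proportions of several unlabeled sets from the order of one pair. These works start from finitely many given groups of examples. Our results allow an arbitrary weak view and arbitrary prior knowledge about it, and they come with a matching converse. Lang et al.\ \cite{lang24} relax conditional independence to expansion, again for a fixed pseudolabeler. Li and Cai \cite{li26} show, for squared loss and without two views, that choosing among weak supervisors can require clean labels.

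Learning each view from the other is the idea of co-training \cite{blum98,dasgupta01}. It has been applied through mutual information \cite{kong18} and to the joint training of label models and end models \cite{cachay21}. When both views determine the label, Balcan and Blum \cite{balcan10} show that unlabeled pairs identify the classes and one labeled example names them. We use the same division of work, but neither view has to determine the label.

Several of our tools are borrowed. Inverting a noise channel to obtain an unbiased loss is standard \cite{natarajan13,rooyen15}. We invert it in every input of an algorithm and average over subsamples. Such averaging damps the high-order terms of the Hoeffding decomposition \cite{hoeffding48,efron81}, as in analyses of bagging \cite{buja06}. Running a black-box learner on labelings proposed by a hypothesis class is the approach of Hopkins et al.\ \cite{hopkins22}, and searching a grid of noise rates appears in Kearns \cite{kearns98}. Our covariance objective is related to peer losses \cite{liu20}. The hard instances in the converse form an Assouad-type hypercube \cite{assouad83}.

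\section{Weighting Methods for Weak Supervision}\label{sec:methods}
We generalize label models to real-valued \emph{scores} $g(Z)$. After centering, the sign of a score acts as a pseudolabel and its magnitude acts as a weight.

\textbf{Quality of a score.} Define
\[
Q(g)=\frac{\Cov(g(Z),Y)^2}{\Var g(Z)}=\frac{\ip gu^2}{\Var g(Z)},
\]
with $Q(g)=0$ if the variance is zero or infinite. By Cauchy--Schwarz, $Q(g)\le\Var\eta(Z)\le\pi(1-\pi)$. Minimizing balanced error on $\hat Y$ corresponds to the score $\ind[\hat Y=1]/p_1-\ind[\hat Y=0]/p_0$, where $p_y=\P[\hat Y=y]$. Its quality is $(1-\alpha-\gamma)^2/(p_0^{-1}+p_1^{-1})$, which lies between $v(\hat Y)/2$ and $v(\hat Y)$.

\textbf{Trainers.} Our benchmark is an algorithm with access to an imperfect annotator. An \emph{example annotated at rate $\rho$} is a pair $(Z,B)$. Independently of $(Z,Y)$, the annotator skips the example with probability $1-\rho$, and then $B=\abst$. Otherwise $B$ is $Y$ flipped with probability $e_Y$.

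An algorithm $A$ is an \emph{$(m,\rho,v)$-trainer} for a source if, for all $e_0,e_1\in[0,1/3]$, it maps $m$ i.i.d.\ examples annotated at rate $\rho$ to a score that has $Q(g)\ge v$ with probability at least $2/3$. Nothing else is assumed about $A$. It may fit a label model to the unannotated views, compute the cut statistic on them, or train a neural network, and it may tune all of these on its annotations.

\textbf{The learner.} A \emph{configuration} is a tuple $(A,m,\theta,v,p)$ with $\theta\in(0,1]$ and $v,p\in(0,1/2]$. It is \emph{valid} if
\[
A\text{ is an }(m,\theta^2,v)\text{-trainer for the source},\qquad J_\cF\ge\theta,\qquad \min(\pi,1-\pi)\ge p.
\]
The last condition follows from the first when $p=v$. The learner is given $\hat Y$ and a list of configurations, and does not know which are valid. It splits its pairs into six blocks of size $N=\lfloor n/6\rfloor$.
\begin{enumerate}
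\item On the first four blocks, it computes one score $g$ per configuration. It does so by simulating $A$, with rescaled differences of classifiers from $\cF$ standing in for the annotator. Appendix~\ref{sec:search} specifies this step.
\item On the fifth block, it forms the vector $(g(Z_i))_i$ for each score. It adds the vector $(\ind[\hat Y(Z_i)=1]/N_1-\ind[\hat Y(Z_i)=0]/N_0)_i$, where $N_y$ counts pseudolabel $y$. Each vector is centered and scaled to Euclidean norm one, or set to zero if this is impossible. Over these vectors $a$ and over $f\in\cF$, it finds the pair $(\hat a,\bar f)$ that maximizes $|\hat J_a(f)|$, where $\hat J_a(f)=\sum_i a_if(X_i)$.
\item On the sixth block, it computes the mean of $\bar f(X)$ on $\{\hat Y=1\}$ minus its mean on $\{\hat Y=0\}$. Let $\sigma$ be the sign of this difference times the sign of $\hat J_{\hat a}(\bar f)$. The output $\hat f$ maximizes $\sigma\hat J_{\hat a}$ over $\cF$.
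\end{enumerate}

\section{Theoretical Results: How Much Can Selection Help?}\label{sec:theory}
We keep the assumption of \cite{lang22}.

\begin{assumption}[Conditional independence]\label{as:ci}
The views $Z$ and $X$ are independent given $Y$.
\end{assumption}

For bounded $h$ and square-integrable $g$, it gives
\begin{equation}\label{eq:factor}
\E[h(X)\mid Z]=Ph+J(h)u(Z),\qquad \Cov(g(Z),h(X))=\ip gu\,J(h).
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $C_0,C$ with the following property. Suppose Assumption~\ref{as:ci} holds, $\alpha+\gamma<1$, and $v_0=v(\hat Y)>0$. Run the learner with $L\ge1$ configurations and $\delta\le1/3$, and set $\ell=\log(2L/\delta)$. Let $v_\star$ be the largest among $v_0$ and the values $v$ of the valid configurations that satisfy
\begin{equation}\label{eq:burn}
n\ge C_0\left(m\ell+\frac{d+\ell}{v\theta^2}+\frac{d\log(1/p)}{v\theta}+\frac{\ell}{v_0\theta^2}\right).
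\end{equation}
Then with probability at least $1-\delta$,
\[
\cE(\hat f)\le C\sqrt{\frac{d+\ell}{n\,v_\star}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:mainproof}.
\end{proof}

With $L=1$ the bound is at least as good as \eqref{eq:old}, up to a constant, even if the configuration is invalid. When a valid configuration takes over, the coverage and precision of the rules enter only through the last term of \eqref{eq:burn}, which does not involve $d$. The next theorem shows that no learner can beat the best trainer.

\begin{theorem}\label{thm:converse}
Let $d\ge4$ and $0<\epsilon\le\theta\le1/200$. From any learner that uses $n$ pairs, proper or improper, one can construct an algorithm $A$ with the following property. Suppose that, for some source, the learner achieves $\cE\le\epsilon$ with probability at least $2/3$ under Assumption~\ref{as:ci}, for all $P_0,P_1$ with $J_\cF\ge\theta$. Then $A$ is a
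\[
\Big(Cn,\ \theta^2,\ \frac{c\,d}{n\epsilon^2}\Big)\text{-trainer for that source.}
\]
The construction does not depend on the source.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:converse}.
\end{proof}

To combine the theorems, let $\cS$ be any family of sources. It describes what is known about the weak view. Define three sample sizes, each as the least one for which a single algorithm succeeds on every source in $\cS$.
\begin{itemize}
\item $\nw$ is the size needed to achieve $\cE\le\epsilon$ with probability $2/3$, for all $P_0,P_1$ with $J_\cF\ge\theta$.
\item $\nt$ is the least $n$ for which there is an $(n,\theta^2,d/(n\epsilon^2))$-trainer.
\item $n_\pm(\theta)$ is the size of a \emph{sign test}. Such a test sees pairs $(Z,B)$, where $B$ is any bit independent of $Z$ given $Y$ whose edge has absolute value at least $\theta$. It must return the sign of the edge with probability $2/3$.
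\end{itemize}

\begin{corollary}\label{cor:minimax}
Suppose Assumption~\ref{as:ci} holds, $d\ge4$, $0<\epsilon\le\theta\le1/200$, and $\min(\pi,1-\pi)\ge p$ throughout $\cS$. Then
\[
c\big(\nt+n_\pm(3\theta)\big)\le\nw\le C\Big(\Big(1+\frac{\epsilon^2}{\theta}\log\frac1p\Big)\nt+n_\pm(\theta/2)\Big).
\]
If one label model has $\alpha+\gamma<1$ and $v(\hat Y)\ge v_0$ throughout $\cS$, then $n_\pm(\theta/2)\le C/(v_0\theta^2)$. In that case $c\,\nt\le\nw\le C\,\nt$ whenever $\epsilon^2\le\min\{dv_0\theta^2,\ \theta/\log(1/p)\}$.
\end{corollary}

Taking $\theta=\epsilon$ in the displayed bounds covers the problem with no assumption on the edge, since our learner outputs a member of $\cF$ and every member succeeds when $J_\cF<\epsilon$.

Theorem~\ref{thm:main} also lets us select subsets without validation labels. Let $\cG$ be a class of label models whose sets $\{\tilde Y=0\}$ and $\{\tilde Y=1\}$ together have VC dimension at most $D\ge1$. Let $v_\cG=\sup_{\tilde Y\in\cG}v(\tilde Y)$. For example, the subsets obtained by cutting a fixed ranking of the weak views at every threshold have $D=O(1)$.

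\begin{corollary}\label{cor:select}
Under the assumptions of Theorem~\ref{thm:main}, let $\ell=\log(2\log(2n)/\delta)$. There is a learner that knows only $\cF,\cG,\hat Y,\delta$ and that, with probability at least $1-\delta$, achieves
\[
\cE(\hat f)\le C\sqrt{\frac{d+\ell}{n\,v_\cG}}\qquad\text{whenever}\qquad n\ge\frac{C}{J_\cF^2}\left(\frac{(d+D\ell)\log(2/v_\cG)}{v_\cG}+\frac{\ell}{v_0}\right).
\]
\end{corollary}

This is the best coverage--precision tradeoff in $\cG$, and $D$ affects only the sample size at which it takes hold. Both corollaries are proved in Appendix~\ref{sec:cors}.

\subsection{Discussion}
\textbf{How large is the gain over subset selection?}
Let $Z$ be uniform on $[0,1]$ and let $\beta\le1/4$. The rules cover $[0,\beta]$ without error, and assign half of it to each class. On the uncovered part, $\eta=3/4$ on an unknown interval of length $1/4$, and $\eta=1/4$ elsewhere. Take $d\ge4$, $\epsilon\le\theta=1/200$, and $J_\cF\ge\theta$.

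A learner that ignores the weak views of uncovered examples is a learner for the source in which those views are merged into one point. That source has $\Var\eta\le\beta$. By Theorem~\ref{thm:converse}, every such learner needs $\Omega(d/(\beta\epsilon^2))$ examples, however it selects or weights the covered data. On the other hand, the label models given by two intervals have $D=2$, and one of them has $v(\tilde Y)\ge1/16$. Theorem~\ref{thm:main}, with the trainer of Appendix~\ref{sec:cors}, therefore needs only $O(d/\epsilon^2+1/\beta)$ examples.

\textbf{Why allow arbitrary trainers?}
A score can be useful long before the label model can be estimated, so uniform convergence over label models is not enough. Suppose $Z$ is uniform on $K$ values and $\Var\eta=V$. From $2M$ annotated examples, form
\[
g(z)=\frac{K}{\rho M}\sum_{i\le M}\big(\ind[Z_i=z]-\ind[Z_{M+i}=z]\big)\ind[B_i=1].
\]
Then $\E g=(1-e_0-e_1)u$, $\E\|g\|^2\le V+2K/(\rho M)$, and $\Var\ip gu\le2V/(\rho M)$. If $\rho MV\ge C$, the Chebyshev and Markov inequalities give $Q(g)\ge c\min\{V,\rho MV^2/K\}$ with probability $2/3$. Hence $\nt\le C\big(d/(V\epsilon^2)+\sqrt{dK}/(V\theta\epsilon)\big)$, which is sublinear in $K$. A similar square-root effect occurs when estimating explained variance \cite{kongvaliant18}.

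\section{Limitations, Societal Impact, and Conclusion}
Under conditional independence, the end model view is worth as much for training a label model as noisy annotations on a $\theta^2$ fraction of the sample. In the worst case it is worth no more.

The result concerns sample size. Our learner searches covers of $\cF$ and runs the trainer exponentially many times, and we make no claim of computational efficiency. The labels are binary. The converse is proved at constant confidence, for $d\ge4$ and $\theta\le1/200$. Outside the range of $\epsilon$ at the end of Corollary~\ref{cor:minimax}, our bounds may differ by the displayed logarithmic factor and by the constant in the argument of $n_\pm$. Finally, the learner attributes all dependence between the views to the label. If both views reveal another attribute, such as a patient's hospital or demographic group, it may learn that attribute instead. Assumption~\ref{as:ci} should be checked before labeled validation data is given up.

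\appendix
\section{Proofs from Section \ref{sec:theory}}
We first prove Theorem~\ref{thm:main} from Lemma~\ref{lem:search}, which trains a score without labels. That lemma uses Lemma~\ref{lem:surrogate}, which simulates the trainer. We then prove Theorem~\ref{thm:converse} and the corollaries. Both reductions rely on Lemma~\ref{lem:transfer}, in the self-contained Section~\ref{sec:transfer}.

Besides the classical concentration inequalities, we use three standard facts about a class of $\{0,1\}$-valued functions of VC dimension at most $D\ge1$.
\begin{itemize}
\item[(F1)] For any probability measure and $r\in(0,1]$, the class has an $L^1$ cover of radius $r$, consisting of its own members, of size at most $\exp(CD\log(2/r))$ \cite{haussler95}.
\item[(F2)] Let $x\in(0,1]$ and $N\ge C(D\log(2/x)+\log(2/\delta))/x$. With probability $1-\delta$, the empirical measure $P_N$ of $N$ i.i.d.\ draws from $P$ satisfies $|P_Nf-Pf|\le\sqrt{xPf}+x$ for all $f$ in the class. In particular, $Pf\le2P_Nf+3x$. This is the relative VC inequality \cite[Section 5]{bbl05}.
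\item[(F3)] If the $X_i$ are independent and $\sum_ia_i^2\le1$, then $\sup_f|\sum_ia_i(f(X_i)-\E f(X_i))|\le C\sqrt{D+\log(1/\delta)}$ with probability $1-\delta$. This follows from symmetrization, Dudley's entropy integral with (F1) for the measure proportional to $\sum_ia_i^2\delta_{X_i}$, and McDiarmid's inequality.
\end{itemize}
For an annotator we write $\lambda=1-e_0-e_1\in[1/3,1]$, so that $\P[B=1\mid Z]=\rho(e_0+\lambda\eta(Z))$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
If $nv_0J_\cF^2<C_0\ell$, no valid configuration satisfies \eqref{eq:burn}. Then $v_\star=v_0$, and every $f\in\cF$ has $\cE(f)\le J_\cF\le\sqrt{C_0\ell/(nv_0)}$. So assume $nv_0J_\cF^2\ge C_0\ell$. Taking $C_0$ large makes the failure probabilities below sum to at most $\delta$.

\paragraph{Noise.}
Condition on the first four blocks and on the weak views in the fifth. This fixes the $L+1$ vectors $a$. Put $\Gamma_a=\sum_ia_iu(Z_i)$ and $\Gamma=\max_a|\Gamma_a|$. Since $\sum_ia_i=0$, equation \eqref{eq:factor}, (F3), and a union bound give
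\begin{equation}\label{eq:dev}
|\hat J_a(f)-\Gamma_aJ(f)|\le\xi:=C\sqrt{d+\ell}\qquad\text{for all $a$ and all }f\in\cF.
\end{equation}

\paragraph{Signal.}
We claim that $\Gamma\ge c\sqrt{nv_\star}$. Consider first the vector built from $\hat Y$. Except with probability $Ce^{-cNv_0}$, the Chernoff bound gives $N_y\ge Np_y/2$, and Hoeffding's inequality shows that the sample means of $u$ on the two pseudoclasses differ by at least $(1-\alpha-\gamma)/2$. The unscaled vector has norm $(N_0^{-1}+N_1^{-1})^{1/2}$, so $\Gamma_a\ge\sqrt{Nv_0}/4$.

Now suppose $v_\star=v$ comes from a valid configuration. By Lemma~\ref{lem:search}, its score has $|g|\le1$, $\|g\|^2\le4v$, and $|\ip gu|\ge c_2v$, for a universal constant $c_2>0$. Let bars denote means over the fifth block. By \eqref{eq:burn}, $Nv\ge C\ell$, so Bernstein's inequality gives
\[
\overline{g^2}\le9v,\qquad|\overline{gu}-\ip gu|\le c_2v/4,\qquad|\bar u|\le c_2\sqrt v/12.
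\]
Then $|\overline{gu}-\bar g\,\bar u|\ge c_2v/2$, and the corresponding vector has $|\Gamma_a|\ge c_2\sqrt{Nv}/6$. This proves the claim.

\paragraph{Sign and excess error.}
It remains to show $\cE(\hat f)\le8\xi/\Gamma$. This is immediate if $\Gamma J_\cF\le8\xi$. Otherwise \eqref{eq:dev} gives
\[
|\Gamma_{\hat a}J(\bar f)|\ge\Gamma J_\cF-2\xi\ge\tfrac34\Gamma J_\cF>\xi.
\]
Thus $|\Gamma_{\hat a}|\ge\frac34\Gamma$ and $|J(\bar f)|\ge\frac34J_\cF$, and $\hat J_{\hat a}(\bar f)$ has the sign of $\Gamma_{\hat a}J(\bar f)$.

By \eqref{eq:factor}, the population means of $\bar f(X)$ on the two pseudoclasses differ by $(1-\alpha-\gamma)J(\bar f)$. By the Chernoff and Hoeffding bounds, step~3 finds the sign of $J(\bar f)$ except with probability
\begin{equation}\label{eq:sign}
C\exp\big(-cNv_0J(\bar f)^2\big).
\end{equation}
This is small because $nv_0J_\cF^2\ge C_0\ell$. When the sign is right, $\sigma=\sign\Gamma_{\hat a}$. By \eqref{eq:dev}, every $f\in\cF$ then satisfies $|\Gamma_{\hat a}|(J(f)-J(\hat f))\le2\xi$. Hence $\cE(\hat f)\le4\xi/(3\Gamma)$. \qed

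\subsection{Training a score without labels}\label{sec:search}
Call a bounded function $w$ of $X$ a \emph{surrogate} if
\[
P_0w\in[\tfrac1{10},\tfrac13],\qquad1-P_1w\in[\tfrac1{10},\tfrac13],\qquad\max_y\Var_{P_y}w\le600/\theta^2.
\]
Lemma~\ref{lem:surrogate} shows that a surrogate can replace the annotator. The learner cannot recognize a surrogate, so it tries many candidates. We build them by chaining, so that the more numerous candidates have smaller variance and are easier to test.

\begin{lemma}\label{lem:search}
For a valid configuration satisfying \eqref{eq:burn}, the procedure below outputs a score with $|g|\le1$. With probability at least $1-\delta/4$, it has $\|g\|^2\le4v$ and $|\ip gu|\ge c_1v/5$, where $c_1$ is the constant of Lemma~\ref{lem:surrogate}. The last term of \eqref{eq:burn} is not needed here.
\end{lemma}
\begin{proof}
Since $v\le\pi(1-\pi)$, we may replace $p$ by $\max(p,v)$. Each block will contribute failure probability at most $\delta/16$.

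\paragraph{Block 1: chaining.}
Let $P_N$ be the empirical law of $X$ on this block. The functions $|f-f'|$ have VC dimension $O(d)$. Since $\log(1/\theta)\le1/\theta$, condition \eqref{eq:burn} gives
\begin{equation}\label{eq:size}
Nv\theta^2\ge C(d+\ell),\qquad Nv\theta\ge C\big(d\log\tfrac1{p\theta}+\ell\big),
\end{equation}
where $C$ is as large as we wish. By (F2) with $x=p\theta/48$, and because $p\ge v$, we may assume
\begin{equation}\label{eq:rel}
P|f-f'|\le2P_N|f-f'|+p\theta/16\qquad\text{for all }f,f'\in\cF.
\end{equation}

Choose the integer $K\ge1$ with $\theta/4<4^{1-K}\le\theta$. Define radii and scales by
\[
r_k=4^{-k},\quad s_k=\theta2^{-k/2}/10\quad(0\le k<K),\qquad r_K=p\theta/32,\quad s_K=\theta/10.
\]
Let $\cF_k\subset\cF$ be a smallest $r_k$-cover of $\cF$ in $L^1(P_N)$. Put $\cH_0=\{\pm f:f\in\cF_0\}$, and for $1\le k\le K$ put
\[
\cH_k=\big\{\pm(f-f'),\ \pm|f-f'|\ :\ f\in\cF_k,\ f'\in\cF_{k-1},\ P_N|f-f'|\le2r_{k-1}\big\}.
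\]
Each $\cH_k$ is closed under negation and absolute value. By \eqref{eq:rel}, its members have $P|h|\le20\cdot4^{-k}$. By (F1), $\log|\cH_k|\le Cd(k+1)$ for $k<K$, and $\log|\cH_K|\le Cd\log(1/(p\theta))$.

Take $f\in\cF$ with $|J(f)|\ge3\theta/4$, and let $f_k$ be its nearest point in $\cF_k$. Since $P\ge p(P_0+P_1)$, inequality \eqref{eq:rel} gives $|J(f-f_K)|\le P|f-f_K|/p\le\theta/8$. So $|J(f_K)|\ge\theta/2>\sum_ks_k$. Writing $f_K=f_0+\sum_{k\ge1}(f_k-f_{k-1})$, we see that some $k$ and some $h\in\cH_k$ have $J(h)\ge s_k$.

Let $(k^*,h^*)$ maximize $J(h)/s_k$ over all $k$ and $h\in\cH_k$. Set $s_{kj}=1.1^js_k$, and choose the integer $j^*\ge0$ with $s_{k^*j^*}\le J(h^*)<1.1s_{k^*j^*}$. The starred quantities are used only in the analysis. For every $j\ge j^*$, every $k$, and every $h\in\cH_k$, maximality gives
\begin{equation}\label{eq:max}
|J(h)|\le1.1s_{kj},\qquad\max_yP_yh^2\le P|h|+\big|J(|h|)\big|\le20\cdot4^{-k}+1.1s_{kj}.
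\end{equation}
Here we used $h^2=|h|\in\cH_k$. Let $\nu_{kj}=s_{kj}^2/(20\cdot4^{-k}+1.1s_{kj})$. For $j\ge j^*$, the function $h/s_{kj}$ is bounded by $1/\nu_{kj}$, and its second moment under each $P_y$ is also at most $1/\nu_{kj}$. From the definitions,
\begin{equation}\label{eq:nu}
\nu_{kj}\ge1.1^j2^k\theta^2/2100\quad(k<K),\qquad\nu_{Kj}\ge1.1^j\theta/600.
\end{equation}

\paragraph{Block 2: candidates.}
Let $\hat\mu_h$ be the mean of $h(X)$ on this block. For each $k$, each $j\ge0$ with $s_{kj}\le2$, each $h\in\cH_k$, and each $b\in\{-1,-0.9,\dots,2\}$, form the candidate
\[
w=b+\frac{h-\hat\mu_h}{2s_{kj}}.
\]
The triple $(k^*,j^*,h^*)$ is included, because $J(h^*)\le2$. Consider this triple, and write $s=s_{k^*j^*}$. By Bernstein's inequality, $|\hat\mu_{h^*}-Ph^*|\le s$ except with probability $2\exp(-cN\nu_{k^*j^*})\le\delta/16$. Then
\[
P_0w-b=\frac{Ph^*-\hat\mu_{h^*}-\pi J(h^*)}{2s}\in[-1.05,0.5].
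\]
So some $b$ gives $P_0w\in[0.2,0.3]$. Since $J(w)\in[0.5,0.55]$, we get $1-P_1w\in[0.15,0.3]$. Also $\Var_{P_y}w\le1/(4\nu_{k^*j^*})\le525/\theta^2$. This candidate is a surrogate.

\paragraph{Block 3: training.}
Split the block into $R=\lceil\log_2(16/\delta)\rceil$ batches, and apply Lemma~\ref{lem:surrogate} to every candidate on every batch. The batches are large enough by \eqref{eq:burn}. Except with probability $2^{-R}$, the surrogate just found produces at least one score $g^*$ with $\|g^*\|^2\le v$ and $\ip{g^*}u\ge c_1v$.

\paragraph{Block 4: testing.}
Group the examples in twos, as $(Z,X)$ and $(Z',X')$. Accept a score $g$ produced from $(k,j,h,b)$ if the sample mean of $g(Z)^2$ is at most $2v$ and the sample mean of
\[
S=g(Z)\big(h(X)-h(X')\big)/s_{kj}
\]
is at least $c_1v/2$. Output an accepted score with the largest $j$, or zero if none is accepted.

By \eqref{eq:factor}, $\E S=\ip guJ(h)/s_{kj}$. Say that the test \emph{errs} in either of two cases: it accepts although $\|g\|^2>4v$ or $\E S<c_1v/4$, or it rejects although $\|g\|^2\le v$ and $\E S\ge c_1v$.

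Fix a score with $j\ge j^*$. If $\|g\|^2>4v$ or $\|g\|^2\le v$, the check on $g^2$ gives the wrong answer with probability at most $e^{-cNv}$, by the Chernoff bound. If $\|g\|^2\le4v$, then $|S|\le2/\nu_{kj}$, and Assumption~\ref{as:ci} gives $\E S^2\le16v/\nu_{kj}$. Bernstein's inequality and $\nu_{kj}\le2$ now show that the test errs with probability at most $3\exp(-cNv\nu_{kj})$.

There are at most $31R|\cH_k|$ scores with indices $(k,j)$. By \eqref{eq:size} and \eqref{eq:nu}, the exponent satisfies $cNv\nu_{kj}\ge1.1^j(\log|\cH_k|+k+C'\ell)$, where $C'$ is as large as we wish. Summing over $k$ and $j\ge j^*$, the probability that any of these tests errs is at most $\delta/16$.

If none errs, $g^*$ is accepted, so the output has $j\ge j^*$. It therefore satisfies $\|g\|^2\le4v$ and $\ip guJ(h)/s_{kj}\ge c_1v/4$. By \eqref{eq:max}, $|\ip gu|\ge c_1v/5$.
\end{proof}

\subsection{Replacing the annotator by a surrogate}
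\begin{lemma}\label{lem:surrogate}
Let $A$ be an $(m,\rho,v)$-trainer with $\rho=\theta^2$. There is a procedure that takes a bounded function $w$ and $C(m+1/(v\theta^2))$ pairs $(Z_i,X_i)$, and outputs a score with $|g|\le1$. If $w$ is a surrogate, then with probability at least $1/2$,
\[
\|g\|^2\le v\qquad\text{and}\qquad\ip gu\ge c_1v,
\]
where $c_1>0$ is universal.
\end{lemma}
\begin{proof}
The first two steps modify $A$, still on annotated examples, so that its output has controlled moments. The third removes the annotations.

\paragraph{Normalizing.}
Run $A$ to get $g_0$. Take fresh views $Z_0,\dots,Z_r$, where $r=\lceil1152/v\rceil$. Define
\[
x(z)=g_0(z)-g_0(Z_0),\qquad\Sigma^2=\sum_{i=1}^rx(Z_i)^2,\qquad g_1=\frac{x\,\ind[|x|\le\Sigma]}{\Sigma},
\]
with $0/0=0$. Then $|g_1|\le1$ and $g_1^2\le2x^2/(\Sigma^2+x^2)$. For a fresh view $Z$, exchangeability of $Z,Z_1,\dots,Z_r$ gives, conditionally on $g_0$,
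\[
\E\|g_1\|^2\le\frac2{r+1}\le v,\qquad\P[|x(Z)|>\Sigma]\le\frac1{r+1}.
\]
Condition on a $g_0$ with $Q(g_0)\ge v$. Positive rescaling does not change $g_1$, so assume $\Var g_0=1$. Then $\E\|x\|^2=2$ and $\E\Sigma^2=2r$. By Markov's inequality, with probability at least $3/4$,
\[
\|x\|^2\le24,\qquad\Sigma^2\le24r,\qquad\P_Z[|x(Z)|>\Sigma]\le12/r.
\]
Since $|\ip xu|\ge\sqrt v$ and $|u|\le1$, Cauchy--Schwarz then gives $|\ip{x\ind[|x|\le\Sigma]}u|\ge\sqrt v-\sqrt{288/r}\ge\sqrt v/2$. Put $\tau=\sqrt{v/(864r)}$, which lies in $[v/1000,v]$. We have shown that $|\ip{g_1}u|\ge3\tau$ with overall probability at least $\frac23\cdot\frac34=\frac12$.

\paragraph{Fixing the sign and size.}
Let $s=\lambda\ip{g_1}u$, so that $\P[|s|\ge\tau]\ge1/2$. Take $2M$ fresh annotated examples, where $M=\lceil128v/(\rho\tau^2)\rceil$, and set
\[
\hat s=\frac1{\rho M}\sum_{i\le M}\big(g_1(Z_i)-g_1(Z_{M+i})\big)\ind[B_i=1].
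\]
Given $g_1$, this has mean $s$ and variance at most $2\|g_1\|^2/(\rho M)$. Hence $\E(\hat s-s)^2\le\tau^2/64$.

Let $\psi(y)=\sign(y)\min(1,\tau/|y|)$, with $\psi(0)=0$, and let $H=\psi(\hat s)g_1$. Since $y\psi(y)=\min(|y|,\tau)$ and $|\psi|\le1$,
\[
\big|\lambda\ip Hu-\min(|s|,\tau)\big|\le2|\hat s-s|.
\]
As $\lambda\in[1/3,1]$, it follows that for all $e_0,e_1\in[0,1/3]$,
\begin{equation}\label{eq:moments}
\E\|H\|^2\le v,\qquad\E\ip Hu\ge\tau/4,\qquad\E\ip Hu^2\le16\tau^2.
\end{equation}
Averaging over the internal randomness of $A$ preserves \eqref{eq:moments}. So we may regard $H$ as a fixed function of $m'\le m+C/(\rho v)$ annotated examples. Its definition does not involve $e_0$ or $e_1$.

\paragraph{Removing the annotations.}
For a function $\phi$ of one annotated example, define
\[
(T\phi)(Z,X)=(1-\rho)\phi(Z,\abst)+\rho\big[w(X)\phi(Z,1)+(1-w(X))\phi(Z,0)\big].
\]
The coefficients may be negative. Suppose $w$ is a surrogate, and take the annotator with $e_0=P_0w$ and $e_1=1-P_1w$. Then $\E[w(X)\mid Z]=e_0+\lambda\eta(Z)\in[0.1,0.9]$, so $\E[T\phi\mid Z]=\E[\phi\mid Z]$. Also $\Var(w(X)\mid Z)\le601/\rho$. Writing $\phi'=\phi(Z,1)-\phi(Z,0)$, we get
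\[
\Var(T\phi\mid Z)\le601\rho\,\phi'^2,\qquad\Var(\phi\mid Z)\ge0.09\rho\,\phi'^2.
\]
So Lemma~\ref{lem:transfer} applies with $\Lambda=7000$.

Compute $G=\U T^{\otimes m'}H$ from $2^{12}\Lambda m'$ pairs. Applying the lemma to $H$ and to $\ip Hu$ gives
\[
\E\|G\|^2\le v,\qquad\E\ip Gu\ge\tau/4,\qquad\Var\ip Gu\le2^{-8}\tau^2.
\]
By the Markov and Chebyshev inequalities, with probability at least $1/2$ both $\|G\|^2\le4v$ and $\ip Gu\ge\tau/8$. Clip $G$ to $[-\kappa,\kappa]$, where $\kappa=64v/\tau\ge64$. On that event, clipping changes $\ip Gu$ by at most $\|G\|^2/\kappa\le\tau/16$. Let $g$ be the clipped function divided by $\kappa$. Then $\|g\|^2\le v$ and $\ip gu\ge\tau^2/(1024v)\ge c_1v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:converse}
We use annotated examples to simulate the learner on a family of hard instances. The score will be the sensitivity of the learner's output to one of its examples.

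Let $\rho=\theta^2$, $\Lambda=\frac43\cdot96^2$, $\zeta=10^{-4}$, and $N=\Lambda n/\zeta$. The trainer uses $2N$ annotated examples. From the first $N$ it computes $\hat\mu=\min\{1,\#\{i:B_i=1\}/(\rho N)\}$. This estimates $\mu=e_0+\lambda\pi$, with $\E(\hat\mu-\mu)^2\le1/(\rho N)$. We condition on $\hat\mu$ until the last step.

For each remaining example, set $W=(B-\hat\mu)/\rho$ if $B\ne\abst$, and $W=0$ otherwise. Then
\[
r_y:=\E[W\mid Y=y]=e_0+\lambda y-\hat\mu\in[-1,1],\qquad r(Z):=\E[W\mid Z]=\lambda u(Z)+\mu-\hat\mu,
\]
and $\E[W^2\mid Z]\le1/\rho$.

\paragraph{Hard instances.}
Let $q=\lfloor d/2\rfloor-1\ge d/5$, and fix points $x_j^\pm$, $0\le j\le q$, that $\cF$ shatters. Let $\omega_0=1/2$ and $\omega_j=1/(2q)$ for $j\ge1$. For $t\in[-96\theta,96\theta]^{q+1}$, define
\[
P_y^t(x_j^\pm)=\omega_j(1\pm t_jr_y)/2.
\]
These are probability distributions, since $96\theta\le1/2$. Write $\E_t$ and $\Var_t$ for the resulting law of the pairs $(Z,X)$. With $\chi_j(f)=f(x_j^+)-f(x_j^-)$, the edge is $J(f)=\frac\lambda2\sum_j\omega_jt_j\chi_j(f)$.

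Let $\Delta=96\epsilon$. For $\sigma\in\{\pm1\}^q$, let $t(\sigma)=(12\theta,\Delta\sigma_1,\dots,\Delta\sigma_q)$. On this instance $J_\cF\ge3\lambda\theta\ge\theta$, and every classifier satisfies
\[
\cE(f)\ge4\epsilon\Big(1-\avg_{1\le j\le q}\sigma_j\chi_j(f)\Big).
\]
Let $\Phi_j$ be $\chi_j$ of the learner's output, averaged over its internal randomness and over all orderings of its input. This is a symmetric function of $n$ pairs with values in $[-1,1]$. The learner's guarantee gives
\begin{equation}\label{eq:success}
\avg_{j,\sigma}\ \sigma_j\E_{t(\sigma)}\Phi_j\ge\tfrac23\cdot\tfrac34-\tfrac13=\tfrac16.
\end{equation}

\paragraph{Simulation.}
For a function $\phi$ of one pair, define
\[
(T_t\phi)(Z,W)=\sum_{j=0}^q\omega_j\Big[\frac{1+t_jW}2\phi(Z,x_j^+)+\frac{1-t_jW}2\phi(Z,x_j^-)\Big],
\]
and let $(\nabla_j\phi)(z)=(\phi(z,x_j^+)-\phi(z,x_j^-))/2$. Then $\E[T_t\phi\mid Z]=\E_t[\phi\mid Z]$. Conditioning on the index $j$ of $X$ and using $|t_jr(Z)|\le1/2$ gives
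\begin{equation}\label{eq:grad}
\Var_t(\phi\mid Z)\ge\tfrac34\sum_j\omega_j(\nabla_j\phi)^2.
\end{equation}
On the other hand,
\[
\Var(T_t\phi\mid Z)\le\rho^{-1}\Big(\sum_j\omega_jt_j\nabla_j\phi\Big)^2\le96^2\sum_j\omega_j(\nabla_j\phi)^2.
\]
So Lemma~\ref{lem:transfer} applies with our $\Lambda$.

Fix $j\ge1$. Let $H=n\omega_j\nabla_j\Phi_j$, where $\nabla_j$ acts on the last argument. We regard $H$ as a function of the first $n-1$ pairs whose values are functions of $z$. From the $N$ examples $(Z_i,W_i)$, compute
\[
U_{j,t}=\U T_t^{\otimes n}\Phi_j,\qquad G_{j,t}=\U T_t^{\otimes(n-1)}H.
\]
The trainer outputs
\[
g=\avg_{j,\sigma}\ \frac12\int_{-\Delta}^{\Delta}G_{j,t}\,dt_j,
\]
where the coordinates of $t$ other than $t_j$ are those of $t(\sigma)$. Computing $g$ requires no knowledge of the source or of $e_0,e_1$.

\paragraph{The norm of the score.}
Take Hoeffding decompositions under $\E_t$. Let $a_k=\sum_{|I|=k}\E_t(\Phi_j)_I^2$, so that $\sum_ka_k\le1$. The operator $\nabla_j$ annihilates the components that do not depend on the last argument. Hence $H_I=n\omega_j\nabla_j(\Phi_j)_{I\cup\{n\}}$ for $I\subset[n-1]$. By symmetry, the sets containing $n$ carry a $(k+1)/n$ fraction of $a_{k+1}$. With \eqref{eq:grad}, this gives
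\begin{equation}\label{eq:levels}
\sum_{|I|=k}\E_t\|H_I\|^2\le n^2\omega_j^2\cdot\frac4{3\omega_j}\cdot\frac{k+1}n\,a_{k+1}\le\frac nq(k+1)a_{k+1}.
\end{equation}
By Lemma~\ref{lem:transfer}, $\E\|G_{j,t}\|^2\le\frac nq\sum_{k\ge0}\zeta^k(k+1)a_{k+1}\le n/q$. Minkowski's inequality then gives
\begin{equation}\label{eq:norm}
\E\|g\|^2\le\Delta^2n/q.
\end{equation}

\paragraph{The covariance of the score.}
We have $\partial_{t_j}T_t\phi=\omega_jW\nabla_j\phi$. By the product rule and symmetry, $\partial_{t_j}U_{j,t}=\U\Psi$, where
\[
\Psi=W_n\cdot\big(T_t^{\otimes(n-1)}H\big)(Z_n).
\]
Let $\E_n$ integrate out the last argument. Then $\E_n\Psi=\ip{T_t^{\otimes(n-1)}H}r$, so
\[
\partial_{t_j}U_{j,t}-\ip{G_{j,t}}r=\U(\Psi-\E_n\Psi).
\]
The Hoeffding components of $\Psi-\E_n\Psi$ are indexed by the sets $I\cup\{n\}$ with $I\subset[n-1]$. The component for $I\cup\{n\}$ is $W_n\cdot(T_t^{\otimes(n-1)}H_I)(Z_n)$, centered in its last argument. Its second moment is at most $\rho^{-1}\Lambda^{|I|}\E_t\|H_I\|^2$. Also $\binom{n-1}k/\binom N{k+1}\le\frac{k+1}N(n/N)^k$. So \eqref{eq:ustat} and \eqref{eq:levels} give
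\begin{equation}\label{eq:resid}
\E\big(\partial_{t_j}U_{j,t}-\ip{G_{j,t}}r\big)^2\le\frac n{q\rho N}\sum_{k\ge0}(k+1)^2\zeta^ka_{k+1}\le\frac n{\rho N}.
\end{equation}
Integrating the derivative and averaging gives
\[
\avg_{j,\sigma}\ \frac12\int_{-\Delta}^\Delta\partial_{t_j}U_{j,t}\,dt_j=\avg_{j,\sigma}\ \sigma_jU_{j,t(\sigma)}=:\bar U.
\]
By Lemma~\ref{lem:transfer} and \eqref{eq:success}, $\E[\bar U\mid\hat\mu]\ge1/6$ and $\Var(\bar U\mid\hat\mu)\le\zeta$. By \eqref{eq:resid} and $\epsilon\le\theta$, we have $\E(\ip gr-\bar U)^2\le\Delta^2n/(\rho N)\le\zeta$.

\paragraph{Conclusion.}
We now average over $\hat\mu$. We have $\lambda\ip gu=\ip gr-(\mu-\hat\mu)\ip g1$. Since \eqref{eq:norm} holds for every $\hat\mu$, the last term has second moment at most $\Delta^2n/(\rho N)\le\zeta$. So $\lambda\ip gu$ is within $3\sqrt\zeta$ in $L^2$ of $\E[\bar U\mid\hat\mu]$, which is always at least $1/6$. Hence $\P[\lambda\ip gu<1/12]\le1296\zeta<1/6$. By \eqref{eq:norm}, $\P[\|g\|^2>6\Delta^2n/q]\le1/6$. With probability at least $2/3$, therefore,
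\[
Q(g)\ge\frac{\ip gu^2}{\|g\|^2}\ge\frac q{864\Delta^2n}\ge\frac{c\,d}{n\epsilon^2}.
\]
This proves the theorem. \qed

\subsection{Proofs of the corollaries}\label{sec:cors}
\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Theorem~\ref{thm:converse} gives one $(C\nw,\theta^2,cd/(\nw\epsilon^2))$-trainer for all of $\cS$. A trainer can ignore extra examples, so $\nt\le\lceil\max(C,1/c)\,\nw\rceil$.

A learner also gives a sign test. Map $B=1$ and $B=0$ to two shattered points $x^+$ and $x^-$. If the edge of $B$ has absolute value at least $3\theta$, then $J_\cF\ge3\theta$. Any classifier for which $f(x^+)-f(x^-)$ is not the sign of that edge has $\cE(f)\ge3\theta/2>\epsilon$. Hence $n_\pm(3\theta)\le\nw$.

For the upper bound, use $\delta=1/3$ and the single configuration with $m=\nt$ and $v=d/(\nt\epsilon^2)$. Omit the vector built from $\hat Y$ in step~2. In step~3, find the sign of $J(\bar f)$ by a majority of a constant number of sign tests with $B=\bar f(X)$. The proof in Section~\ref{sec:mainproof} needs this sign only when $|J(\bar f)|\ge3\theta/4$. So it applies with $v_\star=v$, and with the last term of \eqref{eq:burn} replaced by $n_\pm(\theta/2)$. The other terms of \eqref{eq:burn} sum to at most $C\nt(1+\epsilon^2\theta^{-1}\log(1/p))$. The error bound is $C\epsilon\sqrt{\nt/n}$, which gives the claim.

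Finally, \eqref{eq:sign} shows that $\hat Y$ gives a sign test of size $C/(v_0\theta^2)$. Since $Q\le1/4$, we have $\nt\ge4d/\epsilon^2$. So the sign test costs at most $C\nt$ when $\epsilon^2\le dv_0\theta^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
Fix $x\in(0,1]$, and suppose some $\tilde Y\in\cG$ has $v(\tilde Y)\ge x$. We construct a $(\lceil CD\log(2/x)/(x\rho)\rceil,\rho,x/400)$-trainer. For each pseudoclass $E$ of a member of $\cG$, define
\[
\mathrm{val}(E)=\frac{\lambda|\ip{\ind_E}u|}{\sqrt{\P[E]+x}}\le\sqrt{Q(\ind_E)}.
\]
The means of $u$ on the two pseudoclasses of $\tilde Y$ differ by $1-\tilde\alpha-\tilde\gamma$, where $\tilde\alpha,\tilde\gamma$ are its error rates. So one of them satisfies $\ip{\ind_E}u^2\ge x\P[E]/4$ and $\P[E]\ge x$. That set has $\mathrm{val}(E)\ge\sqrt x/9$.

Among examples with $B\ne\abst$, the covariance of $\ind_E$ and $B$ is $\lambda\ip{\ind_E}u$. The trainer outputs the indicator that maximizes the empirical version of $\mathrm{val}$ on these examples. With probability $5/6$, their number is at least half its expectation. Apply (F2) at level $c^2x$ to the events $E$, $E\cap\{B=1\}$, and $\{B=1\}$. With probability $5/6$, every empirical covariance is within $7c\sqrt{x(\P[E]+x)}$ of its population value, and every $\P[E]+x$ is estimated within a factor $1\pm2c$. For small $c$, the maximizer has $\mathrm{val}\ge\sqrt x/20$, as required.

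Now list one configuration for each pair of powers of two $x,\theta\in[1/n,1]$, with this trainer at $\rho=\theta^2$ and with $v=p=x/400$. Then $L=O(\log^2(2n))$. The assumed bound on $n$ implies $v_\cG,J_\cF\ge2/n$. So the list contains a configuration with $x\in[v_\cG/2,v_\cG)$ and $\theta\in[J_\cF/2,J_\cF]$. It is valid and satisfies \eqref{eq:burn}, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Moving an algorithm between noise models: Notation and result}\label{sec:transfer}
Let $\Psi$ be a square-integrable function of $m$ i.i.d.\ arguments, with values in a separable Hilbert space. Its Hoeffding decomposition is $\Psi=\sum_{I\subset[m]}\Psi_I$. The component $\Psi_I$ depends only on the arguments in $I$ and has mean zero in each of them. The components are orthogonal, and $\Psi_\emptyset=\E\Psi$.

Given $N\ge m$ i.i.d.\ observations, let $\U\Psi$ be the average of $\Psi$ over all ordered $m$-tuples of distinct indices. If $\Psi$ has at most $b_k$ nonzero components of order $k$, then
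\begin{equation}\label{eq:ustat}
\E\|\U\Psi\|^2\le\sum_k\frac{b_k}{\binom Nk}\sum_{|I|=k}\E\|\Psi_I\|^2.
\end{equation}
To see this, group the terms of $\U\Psi_I$ by the set of $k=|I|$ observations on which they depend. This writes $\U\Psi_I$ as the average of $\binom Nk$ orthogonal terms, each with second moment at most $\E\|\Psi_I\|^2$. So $\E\|\U\Psi_I\|^2\le\E\|\Psi_I\|^2/\binom Nk$. Components of different orders remain orthogonal after averaging. Cauchy--Schwarz within each order gives \eqref{eq:ustat}.

\begin{lemma}\label{lem:transfer}
Let $O$ and $O'$ be two kinds of observation, each containing a view $Z$ with the same law. Let $T$ be a linear map from square-integrable functions of $O$ to functions of $O'$. Suppose that, for some $\Lambda\ge1$ and all $\phi$,
\[
T1=1,\qquad\E[T\phi\mid Z]=\E[\phi\mid Z],\qquad\Var(T\phi\mid Z)\le\Lambda\Var(\phi\mid Z).
\]
Let $H$ be a square-integrable, Hilbert-valued function of $m$ copies of $O$, and let $T^{\otimes m}$ apply $T$ to each argument. Then $(T^{\otimes m}H)_I=T^{\otimes m}H_I$, and its second moment is at most $\Lambda^{|I|}\E\|H_I\|^2$. If $\Lambda m/N\le\zeta\le1$, the statistic $G=\U T^{\otimes m}H$ of $N$ copies of $O'$ satisfies
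\[
\E G=\E H,\qquad\E\|G-\E G\|^2\le\sum_{I\ne\emptyset}\zeta^{|I|}\E\|H_I\|^2\le\zeta\,\E\|H-\E H\|^2.
\]
\end{lemma}
\begin{proof}
The map $T$ preserves constants and means. By the law of total variance, it has norm at most $\sqrt\Lambda$ on mean-zero functions. Expanding in an orthonormal basis extends this to Hilbert-valued functions. So $T^{\otimes m}H_I$ depends only on the arguments in $I$ and has mean zero in each, which identifies it as the component of index $I$. Applying the norm bound to one argument of $I$ at a time gives the factor $\Lambda^{|I|}$. The component of index $\emptyset$ gives $\E G=\E H$. Finally, apply \eqref{eq:ustat} to $T^{\otimes m}H-\E H$, with $b_k=\binom mk$ and $\binom mk/\binom Nk\le(m/N)^k$.
\end{proof}

\end{document}
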